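# Variable Q(λ): Contraction by Cancellation

Claude

*Autonomous unpublished manuscript*

**Summary.** Daley (2026) showed that Q(λ) with state-action-dependent trace decay is a contraction in expectation, and that its fixed point is the value function of a mixture policy. We give a simpler proof of both statements, with the same assumptions and the same modulus.

**Contributions**

1. We derive the contraction modulus from a one-step inequality that cancels the matrix inverse in the operator, so the inverse never has to be estimated.

   *Context:* Daley (2026) bounds the error in terms of itself and resolves the bound through an argument by contradiction. Munos et al. (2016) treat a related operator by summing weights along trajectories. We need neither step. Testing a matrix splitting on a positive vector is a classical device (Varga, 1962).

2. We obtain the fixed point from the same splitting. The mixture policy is given by a sampling rule, so its validity needs no separate check.

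   *Context:* The theorem is due to Daley (2026), and its constant-λ case to Harutyunyan et al. (2016) and Kozuno et al. (2021). Bacon & Precup (2016) use the analogous splitting for options.

## Abstract

Variable Q(λ) is a family of multistep Q-learning methods that includes Watkins', Peng's, and Gated Q(λ). Its expected operator is known to contract with modulus $\beta=\gamma(1-c_{\min})/(1-\gamma c_{\min})$, where $c_{\min}$ is the smallest expected trace decay in any state. We give a short, self-contained proof. Split each discounted transition into a part $K$ that keeps the trace and a part $C$ that cuts it. Errors then propagate through the nonnegative matrix $(I-K)^{-1}C$, and the contraction is immediate from the one-step inequality $C\mathbf 1\le\beta(I-K)\mathbf 1$. Putting the two parts back together gives the Bellman equation of the mixture policy, which identifies the fixed point.

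## 1 Introduction

A multistep Q-learning method must decide how much of its trace survives an exploratory action. Watkins (1989) keeps none of it, while Peng & Williams (1996) treat exploratory and greedy actions alike. Daley (2026) places both in a family whose decay $\lambda(s,a)$ is arbitrary. The main theoretical result of that paper has two parts: the expected operator is a contraction with an explicit modulus, and its fixed point evaluates a mixture of the behavior and greedy policies.

For constant λ, the contraction is easy. The operator is a matrix inverse applied to a one-step backup (Harutyunyan et al., 2016; Kozuno et al., 2021, Lemma 1), and multiplying their Lipschitz constants gives $\gamma(1-\lambda)/(1-\gamma\lambda)$. This fails for variable decay, because the two constants can be attained in different states. With two absorbing states whose decays are $0$ and $1$, the product is $\gamma/(1-\gamma)$, which exceeds $1$ when $\gamma>1/2$.

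Earlier work gets around this obstacle in several ways. Daley (2026) derives an inequality with the output error on both sides, inside a maximum over states. That proof establishes nonexpansiveness by contradiction, uses it to locate the maximum, and then solves for the error. Munos et al. (2016, Th. 1 and Remark 1), working with a fixed target policy, expand the error along trajectories, reindex the series, and add up its coefficients. Extracting an explicit modulus from their expression takes a further bound on the expected trace products. Bacon & Precup (2016) split the transitions of an option into continuation and termination. They then invoke the theory of regular splittings (Varga, 1962) to bound a spectral radius for policy evaluation. Harutyunyan et al. (2018, Prop. 1) find the fixed point of such an option operator under a fixed policy over options.

We borrow this splitting but need none of the theory built on it. The observation is that the rows in which the inverse has more to accumulate are exactly the rows that bootstrap less. Comparing the two effects row by row, before inverting, makes the inverse cancel. What remains of the contraction proof is the monotonicity of one scalar function.

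## 2 Background

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $p(s'|s,a)$, integrable rewards with means $r(s,a)$, and discount $\gamma\in[0,1)$. Actions are drawn from a fixed behavior policy $b$. For $v\in\mathbb R^{\mathcal S}$, $q\in\mathbb R^{\mathcal S\times\mathcal A}$, and a policy $\pi$, write

$$
(Pv)(s,a)=\sum_{s'}p(s'|s,a)v(s'),\qquad
(E_\pi q)(s)=\sum_a\pi(a|s)q(s,a),\qquad
(E_*q)(s)=\max_a q(s,a).
$$

Inequalities and absolute values are entrywise, and $\mathbf 1$ is the all-ones vector of the appropriate size.

We use three textbook facts.

- **(F1)** If a square matrix $M\ge0$ has row sums at most $\gamma$, then $(I-M)^{-1}=\sum_{n\ge0}M^n$ exists and is nonnegative. In particular, the action-value function of $\pi$ is $q_\pi=(I-\gamma PE_\pi)^{-1}r$.
- **(F2)** Maximization is nonexpansive: $|E_*q_1-E_*q_2|\le\|q_1-q_2\|_\infty\mathbf 1$.
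- **(F3)** A contraction of a nonempty complete metric space has a unique fixed point, and its iterates converge to that point from any start (Banach, 1922).

## 3 Variable Q(λ)

Fix any function $\lambda\colon\mathcal S\times\mathcal A\to[0,1]$ and put $\lambda_t=\lambda(S_t,A_t)$. Given an estimate $q$, let $V=E_*q$ and $\delta_t=R_{t+1}+\gamma V(S_{t+1})-V(S_t)$. The variable Q(λ) return is

$$
G_t=V(S_t)+\sum_{i\ge0}\gamma^i\Bigl(\prod_{j=1}^i\lambda_{t+j}\Bigr)\delta_{t+i}.
$$

The series converges absolutely, almost surely and in mean, because $\mathbb E|\delta_t|$ is bounded in $t$. Separating its first term gives

$$
G_t=R_{t+1}+\gamma\lambda_{t+1}G_{t+1}+\gamma(1-\lambda_{t+1})V(S_{t+1}). \tag{1}
$$

Peng's Q(λ) uses a constant decay. Gated Q(λ) has parameters $\lambda_0,\chi\in[0,1]$, and uses decay $\lambda_0$ at the greedy action and $\lambda_0\chi$ elsewhere. Watkins' Q(λ) is the case $\chi=0$.

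## 4 Analysis

The object of study is the expected return,

$$
(T_\lambda q)(s,a)=\mathbb E_b[G_0\mid S_0=s,\ A_0=a].
$$

As in Daley (2026), $b$ and $\lambda(\cdot,\cdot)$ are held fixed while $q$ varies. The bootstrap values $E_*q$ do vary with $q$, so $T_\lambda$ is nonlinear in general.

### 4.1 Variable Q(λ) Operator

We read $\lambda(s,a)$ as the probability of keeping the trace, as in the stopping-time view of multistep operators (van Nunen & Wessels, 1976; Yu et al., 2018). In state $s$, the trace is then kept with probability

$$
c(s)=\sum_a b(a|s)\lambda(s,a).
$$

Define the *keep* and *cut* matrices by

$$
\begin{aligned}
(Kq)(s,a)&=\gamma\sum_{s'}p(s'|s,a)\sum_{a'}b(a'|s')\lambda(s',a')\,q(s',a'),\\
(Cv)(s,a)&=\gamma\sum_{s'}p(s'|s,a)\,\bigl(1-c(s')\bigr)\,v(s').
\end{aligned} \tag{2}
$$

Both are nonnegative, with row sums $K\mathbf 1=\gamma Pc$ and $C\mathbf 1=\gamma P(\mathbf 1-c)$.

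**Proposition 1.** *The inverse $(I-K)^{-1}$ exists and is nonnegative, and*

$$
T_\lambda q=(I-K)^{-1}(r+CE_*q). \tag{3}
$$

*Proof.* See Appendix A.1. It amounts to taking expectations in (1). ∎

To compare notation with Daley (2026), let $\Lambda$ be the diagonal matrix of decays and let $(Jv)(s,a)=v(s)$. Then $E_b\Lambda J=\operatorname{diag}(c)$, $K=\gamma PE_b\Lambda$, and $C=\gamma P-KJ$. Thus (3) is the closed form given in that paper.

### 4.2 Contraction Rate

**Theorem 1** (Daley, 2026). *Let $c_{\min}=\min_s c(s)$. For all $q_1,q_2$,*

$$
\|T_\lambda q_1-T_\lambda q_2\|_\infty\le\beta\,\|q_1-q_2\|_\infty,
\qquad\text{where}\quad
\beta=\frac{\gamma(1-c_{\min})}{1-\gamma c_{\min}}<1.
$$

*Proof.* See Appendix A.2. We check that $C\mathbf 1\le\beta(I-K)\mathbf 1$ and multiply by the inverse. ∎

This inequality also explains the formula for β. On arriving in state $s$, a unit of trace shrinks to $\gamma c(s)$ on average, so it loses $1-\gamma c(s)$. Of this loss, $\gamma(1-c(s))$ goes to bootstrapping and carries error. The rest goes to discounting and carries none. Hence at most a fraction β of each loss carries error, and there is only one unit to lose.

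### 4.3 Fixed Point and Off-Policy Bias

By Theorem 1 and (F3), the iterates of $T_\lambda$ converge to a unique fixed point $\bar q$. Let $\pi_{\text{greedy}}$ be any policy that is greedy for $\bar q$, and define $\pi_{\text{mix}}$ by the following rule.

> In state $s$, draw $a$ from $b(\cdot|s)$ and keep it with probability $\lambda(s,a)$. Otherwise, replace it with a draw from $\pi_{\text{greedy}}(\cdot|s)$.

The rule always returns an action, so it is a policy. Its probabilities are

$$
\pi_{\text{mix}}(a|s)=b(a|s)\lambda(s,a)+\bigl(1-c(s)\bigr)\pi_{\text{greedy}}(a|s). \tag{4}
$$

In operator form, $E_{\pi_{\text{mix}}}=E_b\Lambda+(I_{\mathcal S}-E_b\Lambda J)E_{\pi_{\text{greedy}}}$, which is the mixture of Daley (2026).

**Theorem 2** (Daley, 2026). *The unique fixed point of $T_\lambda$ is $\bar q=q_{\pi_{\text{mix}}}=(I-\gamma PE_{\pi_{\text{mix}}})^{-1}r$.*

*Proof.* See Appendix A.3. ∎

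The sampling rule suggests that the decay at a greedy action cannot affect the bias, since replacing one greedy action by another leaves the value unchanged. This gives a small addition to the original results, in which the gate follows the current estimate.

**Corollary 1.** *Fix $b$, $\lambda_0$, and $\chi$. Let $\lambda[q]$ be the gated decay whose greedy actions are computed from $q$, with ties broken in any way. The equation $T_{\lambda[q]}\,q=q$ has exactly one solution: the fixed point of Peng's Q(λ) with decay $\lambda_0\chi$.*

*Proof.* See Appendix A.4. ∎

## 5 Conclusion

One splitting accounts for both the contraction rate and the fixed point of variable Q(λ). Comparing the row sums of its two parts gives the modulus, and recombining the parts gives the mixture policy. The main saving is in Theorem 1, where a cancellation replaces the self-referential bound, the argument by contradiction, and the subsequent maximization. In Theorem 2, the reduction to a Bellman equation is the same as Daley's, and the sampling rule removes the verification of signs and row sums.

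Like the original theorems, ours concern the expected operator with a fixed behavior policy and a fixed decay function. Corollary 1 locates the fixed point when the gate moves, but it does not show that the resulting iteration converges. We also make no claim about the online algorithm.

---

# Supplementary Materials

## A Proofs

The only outside results used below are (F1)–(F3).

### A.1 Proof of Proposition 1

**Proposition 1** (restated). *$(I-K)^{-1}$ exists and is nonnegative, and $T_\lambda q=(I-K)^{-1}(r+CE_*q)$.*

*Proof.* Since $K\ge0$ and $K\mathbf 1=\gamma Pc\le\gamma\mathbf 1$, the claim about the inverse is (F1). By the Markov property, $\mathbb E_b[G_1\mid S_0,A_0,S_1,A_1]=(T_\lambda q)(S_1,A_1)$. Taking expectations in (1) at $t=0$ therefore gives

$$
T_\lambda q=r+KT_\lambda q+CE_*q,
$$

which rearranges to (3). ∎

### A.2 Proof of Theorem 1

**Theorem 1** (restated). *$T_\lambda$ is a maximum-norm contraction with modulus $\beta=\gamma(1-c_{\min})/(1-\gamma c_{\min})$.*

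*Proof.* The function $x\mapsto\frac{\gamma(1-x)}{1-\gamma x}=1-\frac{1-\gamma}{1-\gamma x}$ is nonincreasing on $[0,1]$. Hence $0\le\beta\le\gamma<1$, and $\gamma(1-c(s))\le\beta(1-\gamma c(s))$ for every $s$. Averaging over the next state gives

$$
C\mathbf 1=\gamma P(\mathbf 1-c)\le\beta P(\mathbf 1-\gamma c)=\beta(I-K)\mathbf 1. \tag{5}
$$

Let $d=\|q_1-q_2\|_\infty$. Since $(I-K)^{-1}$ and $C$ are nonnegative, (3), (F2), and (5) give, in turn,

$$
|T_\lambda q_1-T_\lambda q_2|
=\bigl|(I-K)^{-1}C(E_*q_1-E_*q_2)\bigr|
\le d\,(I-K)^{-1}C\mathbf 1
\le\beta d\,\mathbf 1. \qquad∎
$$

### A.3 Proof of Theorem 2

**Theorem 2** (restated). *The unique fixed point of $T_\lambda$ is $\bar q=(I-\gamma PE_{\pi_{\text{mix}}})^{-1}r$.*

*Proof.* Existence and uniqueness follow from Theorem 1 and (F3). By (2) and (4), $\gamma PE_{\pi_{\text{mix}}}=K+CE_{\pi_{\text{greedy}}}$. Greediness means $E_*\bar q=E_{\pi_{\text{greedy}}}\bar q$. So (3) turns $T_\lambda\bar q=\bar q$ into

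$$
\bar q=r+K\bar q+CE_*\bar q=r+\gamma PE_{\pi_{\text{mix}}}\bar q.
$$

Since $\pi_{\text{mix}}$ is a policy, (F1) shows that the only solution is $q_{\pi_{\text{mix}}}$. ∎

### A.4 Proof of Corollary 1

**Corollary 1** (restated). *The only solution of $T_{\lambda[q]}\,q=q$ is the fixed point for the constant decay $\lambda_0\chi$.*

*Proof.* Fix $q$ and let $V=E_*q$. For any decay function λ, (2) and (3) show that $T_\lambda q=q$ holds if and only if, for all $(s,a)$,

$$
q(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\Bigl(V(s')+\sum_{a'}b(a'|s')\lambda(s',a')\bigl[q(s',a')-V(s')\bigr]\Bigr).
$$

The function $\lambda[q]$ can differ from the constant $\lambda_0\chi$ only at greedy actions, where the square bracket vanishes. Thus $q$ satisfies this equation for $\lambda[q]$ exactly when it does for the constant $\lambda_0\chi$. By Theorem 2, exactly one $q$ does so. ∎
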